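# Fresh Reconstruction Vectors Can Be as Blind as a Frozen One: Lower Bounds for MAPO with Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-Agnostic Projection Optimization (MAPO) reshapes a model with $d=kn$ parameters into a $k\times n$ matrix and trains a rank-one update $BA$, where $A$ is shared and redrawn each round. Its analysis shows that freezing $A$ can leave a fraction $1-k/d$ of the squared error, and that redrawing $A$ gives convergence with one local step. We show that local training can bring the floor back, even for strongly convex quadratic clients with a common minimizer. We construct clients whose messages cancel, for every $A$, on a large *blind subspace* of errors. A server that observes only the average over all clients learns nothing about this subspace, however it chooses $A$ and however long it runs. With exact local solves, the subspace can have codimension $k+n-1$, which is optimal within a factor of two. With exact solves, or $E\ge2$ gradient steps of a fixed normalized size, the floor can equal the frozen floor if and only if $n$ is at most the Hurwitz–Radon number of $k$. For exact solves and $k,n\to\infty$, blind directions appear at condition number $\kappa=3+2\sqrt2$, and the worst-case visible fraction of the model decays as $\Theta(1/\kappa)$.

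## 1 Introduction

In federated learning, clients train locally and a server averages their updates (McMahan et al., 2017). MAPO (Anonymous, 2027) reduces each upload to $k$ numbers. All clients generate the same *reconstruction vector* $A\in\mathbb R^{1\times n}$ from a seed, optimize a *projection vector* $B\in\mathbb R^k$, and send only $B$.

Three results support this design. The rank-one factorization has the same expected reconstruction error as a dense random subspace (MAPO's Propositions 3.4 and 3.5). A frozen $A$ can leave a fraction $1-k/d$ of the squared error, while fresh vectors soon span the whole space (its Proposition I.10). With one local step, fresh vectors give convergence (its Theorem 4.5).

**Challenges.** MAPO is motivated by minimizing the loss inside the subspace, and its algorithm takes several local steps. Neither case is covered by its guarantee. A small example shows what can happen. Let $W$ be a $2\times2$ matrix with rows $w_1,w_2$, and take

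$$\mathcal L^1(W)=\|w_1\|^2+3\|w_2\|^2+3\det W,\qquad \mathcal L^2(W)=3\|w_1\|^2+\|w_2\|^2+3\det W .$$

Both losses are strongly convex and minimized at $0$. At $W=\operatorname{diag}(1,-1)$, for any unit vector $A$, the minimizer of $B\mapsto\mathcal L^j(W+BA)$ is $A^\top/2$ for client 1 and $-A^\top/2$ for client 2. The server receives zero for every $A$, just as it would at the optimum.

This leads to our question: *How much of the model can local training hide from a server that is free to choose any reconstruction vector?*

**Key Ideas.**

(i) A $2\times2$ minor of $W$ is affine along every rank-one direction. Adding minors to a loss changes its gradient without changing the curvature that a MAPO client sees.

(ii) Sums-of-squares identities, such as quaternion multiplication, arrange these minors so that every $A$ sees the same diagonal curvature.

(iii) A separation argument then finds finitely many clients whose messages cancel exactly.

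**Summary of Contributions.** All results concern quadratic clients with a common minimizer.

- With exact solves, all but $k+n-1$ directions can be hidden from the full average (Theorem 4.1).
- With exact solves or at least two normalized local steps, we characterize the shapes $(k,n)$ for which fresh vectors can be as blind as a frozen one (Theorem 4.2). For these shapes the floor also holds, in expectation, for the original algorithm with Gaussian $A$ (Corollary 4.5).
- For large shapes, we find the order of the visible fraction under exact solves and the sharp threshold at which blindness begins (Theorems 4.3 and 4.4).

## 2 Background and Related Work

### 2.1 Client drift vs. lost information

Local training moves the fixed points of FedAvg when clients have different minimizers (Pathak & Wainwright, 2020). On quadratics, it multiplies each gradient by a function of the client's Hessian (Charles & Konečný, 2021; Wang, 2026), a representation we also use. With a common minimizer, FedAvg converges for any number of local steps of size at most the inverse smoothness constant.

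For shared random subspaces, He et al. (2026) prove convergence under bounded heterogeneity with dense Haar bases, and Zhu et al. (2026) use control variates. The closest negative result we know is Theorem 6 of Liu (2026). There, four clients stall because each uses its own gradient subspace, and sharing the subspace repairs the example. Our clients already share it, and our bounds apply to every server rule.

**Table 1:** Obstructions to convergence.

| Result | Subspace | Applies to |
|---|---|---|
| Pathak & Wainwright (2020) | Full space | FedAvg and FedProx, distinct minimizers |
| Liu (2026) | Client-specific | Local projected SGD |
| MAPO, Proposition I.10 | Shared, frozen | Any rule confined to that subspace |
| This paper | Shared, fresh or adaptive | Any server that sees only the full average |

### 2.2 Rank-one subspaces vs. dense subspaces

Every vector lies in some $k$-dimensional subspace, but only rank-one matrices lie in a MAPO subspace. This connects the problem to spaces without rank-one matrices, studied by Hurwitz, Radon, Hopf and Adams (see Shapiro, 2000). The subspace used for Theorem 4.1, and the anti-diagonal argument about it, come from Johnston's (2013) work on entanglement. The inequality behind Theorem 4.4 is the angle condition for products of positive matrices (Strang, 1962). What is new here is that such spaces can be realized as blind subspaces of federated training.

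## 3 Blind Subspaces

Let $d=kn$ with $k,n\ge2$, and identify models with $k\times n$ matrices. For $a=A^\top$, write $S_ab=ba^\top$, so that $S_a^\top W=Wa$.

**Definition 3.1.** A *federation* consists of finitely many equally weighted losses
$$\mathcal L^j(W)=\tfrac12\langle\Delta,H_j\Delta\rangle,\qquad \Delta=W-W^\star,\qquad \mu I\preceq H_j\preceq\beta I,\quad j=1,\dots,M,$$
where $\mu>0$. Its condition number is $\kappa=\beta/\mu$.

For a unit vector $a$, client $j$ starts from $B=0$ and returns

$$B^j(a,\Delta)=-q(S_a^\top H_jS_a)\,S_a^\top H_j\Delta. \tag{1}$$

The function $q$ describes the local solver:

- **Exact solves:** $q(t)=1/t$. The length of $A$ does not affect the update $BA$.
- **$E$ gradient steps:** $q(t)=q_h(t):=h\sum_{l=0}^{E-1}(1-ht)^l$. A learning rate $\eta$ with an unnormalized $A$ gives the same update $BA$ with $h=\eta\|A\|^2$.

Except in Corollary 4.5, the normalized step $h$ is fixed and $0<h\le1/\beta$. Thus $q$ is positive and nonincreasing on $[\mu,\beta]$.

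**Definition 3.2.** The *blind subspace* and the *visible dimension* of a federation are
$$Z=\Big\{\Delta:\ \sum_jB^j(a,\Delta)=0\text{ for every unit }a\Big\},\qquad \operatorname{vis}=d-\dim Z.$$

Write $k=2^{4u+v}\cdot(\text{odd})$ with $0\le v\le3$. The *Hurwitz–Radon number* of $k$ is $\rho(k)=8u+2^v$.

**Propositions.** The first proposition limits the size of $Z$, and the other three construct large blind subspaces. Their proofs are in Appendix B.

**Proposition 3.3 (Limits on Blindness).** *The space $Z$ contains no rank-one matrix. Consequently:*

1. *$\operatorname{vis}\ge\max(k,n)$;*
2. *$\operatorname{vis}=k$ requires $n\le\rho(k)$;*
3. *$\operatorname{vis}\ge k+n-1$ if $\binom{k+n-2}{n-1}$ is odd.*

**Proposition 3.4 (Minor Certificate).** *Suppose that some linear combination of $2\times2$ minors is positive definite on a subspace $Z_0$. Then, for exact solves, some federation has $Z\supseteq Z_0$.*

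A *Hurwitz map* is a linear map $L:\mathbb R^{k\times n}\to\mathbb R^N$ with $\|L(ba^\top)\|=\|b\|\|a\|$ for all $b,a$. We write $\operatorname{diag}C$ for the diagonal part of a matrix $C$.

**Proposition 3.5 (Hurwitz Lifting).** *Let $L$ be a Hurwitz map into $\mathbb R^N$. Let $C_1,\dots,C_M$ be positive definite $k\times k$ matrices such that $\sum_jq(\operatorname{diag}C_j)\,C_j$ has rank at most one. Then some federation has $\operatorname{vis}\le N$ and $\lambda_{\min}(C_j)I\preceq H_j\preceq\lambda_{\max}(C_j)I$.*

**Proposition 3.6 (Rank-One Averages).** *Matrices $C_j$ as in Proposition 3.5 exist in both of the following cases.*

*(a) The function $q$ is any polynomial with $q(0)>0$ and $q'(0)\ne0$. Here one can require $C_j\prec\beta I$ for any given $\beta>0$.*

*(b) The solves are exact. Here one can take $M\le2k$ and $C_j=I+v_jv_j^\top$, with all entries of $v_j$ in $[1,5]$.*

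### 3.1 Application to Federated Training

An *aggregate-only server* chooses a model and a unit vector $a$ in each round, and observes $\frac1M\sum_jB^j$. This is the quantity that MAPO uses under full participation, and the one that secure aggregation reveals. The server may be randomized and adaptive, may run for any number of rounds, and may know all the Hessians. In particular, it may use momentum, adaptive learning rates or learned reconstruction vectors.

**Lemma 3.7 (Error Floor).** *If $W^\star\sim\mathcal N(0,I_d)$, the output $\widehat W$ of every aggregate-only server satisfies*
$$\mathbb E\|\widehat W-W^\star\|^2\ge\Big(1-\frac{\operatorname{vis}}d\Big)\,\mathbb E\|W^\star\|^2 .$$

*Proof.* Fix the server's randomness. By induction over rounds, adding an element of $Z$ to $W^\star$ changes no observation. Hence $\widehat W$ is independent of the projection of $W^\star$ onto $Z$, which has total variance $\dim Z$. ∎

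The same proof works in the inner product of the average Hessian $\bar H$. For $W^\star\sim\mathcal N(0,\bar H^{-1})$, the same fraction of the initial excess loss therefore remains.

## 4 Lower-Bound Analysis

The proofs for this section are in Appendix C.

**Theorem 4.1 (Exact Solves, Every Shape).** *For all $k,n\ge2$, some federation has $\operatorname{vis}\le k+n-1$ under exact solves.*

By Proposition 3.3, this is optimal within a factor of two for every shape. It is exactly optimal whenever $\binom{k+n-2}{n-1}$ is odd. Unlimited fresh vectors may thus reveal only $n-1$ more directions than the $k$ available to one frozen vector. For some shapes they may reveal no more at all, and two local steps suffice for this.

**Theorem 4.2 (Fresh vs. Frozen).** *Fix $\beta$ and a solver that is either exact or takes $E\ge2$ steps of size $h\le1/\beta$.*

*(a) A $\beta$-smooth federation with $\operatorname{vis}=k$ exists if and only if $n\le\rho(k)$.*

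*(b) For every integer $m\ge1$, if $k\ge m2^m$ and $n\ge m^2$, some $\beta$-smooth federation has $\operatorname{vis}\le3d/m$.*

In case (a), Lemma 3.7 gives exactly the frozen floor $1-k/d$. In contrast, one local step always gives $\operatorname{vis}=d$, because the aggregate is then $-hS_a^\top\bar H\Delta$.

**Theorem 4.3 (Dependence on Conditioning).** *Under exact solves, every federation has $\operatorname{vis}\ge d/\kappa$. The federations in Theorem 4.2 can then be chosen with at most $2k$ clients, with $\kappa\le25n+1$ in case (a) and $\kappa\le25m+1$ in case (b).*

For exact solves, the smallest visible fraction is therefore $\Theta(1/\kappa)$ as $k,n\to\infty$. When $n\le\rho(k)$, the condition number needed to reach the frozen floor is $\Theta(n)$.

To locate the onset of blindness, define
$$\delta=\frac{q(\mu)-q(\beta)}{q(\mu)+q(\beta)},\qquad c=\frac{2\sqrt\kappa}{\kappa+1}.$$

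**Theorem 4.4 (Sharp Threshold).** *Fix $\mu,\beta$ and a solver from Section 3.*

*(a) If $\delta<c$, every federation of every shape has $Z=\{0\}$. With uniformly random unit $a$, the update $W\leftarrow W+\frac\alpha M\sum_jB^ja^\top$ converges linearly in mean square for a suitable $\alpha>0$.*

*(b) If $\delta>c$, there is an integer $m$ such that, for all $k\ge2^{m+1}$ and $n\ge m$, some two-client federation has $\dim Z\ge d/(12m)$.*

For exact solves, $\delta=(\kappa-1)/(\kappa+1)$, and the threshold is $\kappa=3+2\sqrt2$. For two steps with $h=1/\beta$, we have $\delta=(\kappa-1)/(3\kappa-1)$, and the threshold lies between $35$ and $36$.

The original algorithm does not normalize $A$, so its effective step varies between rounds. The floor survives this variation in expectation.

**Corollary 4.5 (The Original Algorithm).** *Let $n\le\rho(k)$, $E\ge2$ and $\eta,\sigma,\beta>0$. There is a $\beta$-smooth federation with the following property. Run MAPO's Algorithm 1 with exact gradients, $A^t\sim\mathcal N(0,\sigma^2I_n)$, and full or uniformly sampled participation. If $W^0=0$ and $W^\star\sim\mathcal N(0,I_d)$, then for every $t$,*
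$$\mathbb E\|W^t-W^\star\|^2\ge\Big(1-\frac kd\Big)\mathbb E\|W^0-W^\star\|^2 .$$

## 5 Results and Discussion

**Practical shapes.** Ignoring padding, the largest budgets in MAPO's Table 6 have $(k,n)=(2^{21},41)$, $(2^{24},19)$ and $(2^{27},24)$. Their Hurwitz–Radon numbers are $42$, $49$ and $56$, so all three satisfy $n\le\rho(k)$.

**Reconstruction error.** The dense factorization in MAPO's Proposition 3.4 has no blind directions. Any nonzero error lies in one of its subspaces, and the proof of Proposition 3.3 shows that the aggregate is then nonzero. Equal expected reconstruction error therefore does not make the two factorizations equivalent under local training.

**Limitations.**

- These are worst-case examples, and we do not claim that neural networks behave this way.
- Lemma 3.7 does not cover servers that see individual or partial aggregates, or clients that use control variates.
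- For finite $E$, the federation depends on the step size. A server that varies $h$ can extract more information.
- We give no bound on $\kappa$ or $M$ in Theorem 4.1, Corollary 4.5, or the finite-$E$ case of Theorem 4.2. Our construction for the $\Theta(1/\kappa)$ law uses $k$ exponential in $\kappa$.
- Quadratics with different Hessians satisfy MAPO's bounded-dissimilarity assumption only on bounded sets. Under full participation, its one-step proof does not need that assumption.

## 6 Conclusion

Fresh reconstruction vectors span the whole parameter space, but after local training their averaged coefficients need not identify the optimum. On quadratic clients with a common minimizer, exact solves can hide all but $k+n-1$ directions. When $n\le\rho(k)$, two local steps can restore the entire frozen floor. An extension of MAPO's guarantee to local training must therefore restrict the problem, tie the step size to it, or change the protocol.

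## A Cited Results and Auxiliary Lemmas

We use three classical theorems.

**(F1) Hurwitz–Radon** (see Shapiro, 2000). If $n\le\rho(k)$, there are orthogonal $k\times k$ matrices $R_1,\dots,R_n$ with $R_r^\top R_s+R_s^\top R_r=0$ for $r\ne s$.

**(F2) Adams** (1962; Adams et al., 1965). A real vector space of $k\times k$ matrices whose nonzero members are all invertible has dimension at most $\rho(k)$.

**(F3) Hopf** (1941). If a bilinear map $\mathbb R^k\times\mathbb R^n\to\mathbb R^N$ vanishes only when an argument is zero, then $\binom Ni$ is even whenever $N-k<i<n$.

**Lemma A.1 (Hurwitz Maps).**

*(a) If $n\le\rho(k)$, there is a Hurwitz map into $\mathbb R^k$ with $LL^\top=nI$.*

*(b) For all $k,n,m\ge1$, there is a Hurwitz map with $N\le d/m+2^mn+mk$ and $L^\top L\preceq mI$. The eigenvalue $m$ of $L^\top L$ has multiplicity at least $2^m\lfloor k/2^m\rfloor\lfloor n/m\rfloor$.*

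*Proof.* For (a), take $L(W)=\sum_rR_rWe_r$ with the matrices from (F1).

For (b), pack $\lfloor k/2^m\rfloor\lfloor n/m\rfloor$ disjoint tiles of shape $2^m\times m$ into the $k\times n$ array. Since $\rho(2^m)\ge m$, part (a) applies to each tile. Give each tile its own output coordinates, and copy each of the at most $2^mn+mk$ remaining entries to its own coordinate. Adding squared norms gives $\|L(ba^\top)\|^2=\|b\|^2\|a\|^2$. Each tile contributes the eigenvalue $m$ with multiplicity $2^m$, and all other eigenvalues are $0$ or $1$. ∎

**Lemma A.2 (Exact Cancellation).** *Let $\phi$ be a rational map from a nonempty open set $U\subset\mathbb R^p$ to a finite-dimensional real vector space, with no poles in $U$. Suppose that every linear functional that is nonnegative on $\phi(U)$ vanishes on $\phi(U)$. Then $\sum_{j=1}^M\phi(u_j)=0$ for some $M\ge1$ and $u_j\in U$.*

*Proof.* Work in the span of $\phi(U)$, of dimension $D$. The case $D=0$ is trivial. Otherwise, no nonzero functional is nonnegative on $\phi(U)$, so the convex cone generated by $\phi(U)$ is the whole space.

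If a functional $\ell$ annihilates every directional derivative of $\phi$, then $\ell\circ\phi$ is rational and locally constant, hence constant. One of $\pm\ell$ is then nonnegative on $\phi(U)$, so $\ell=0$. Thus some $D$ directional derivatives, possibly at different points, form a basis. By the inverse function theorem, the sums of $D$ values of $\phi$ cover a ball around some point $x$.

Write $-x=\sum_ic_i\phi(u_i')$ with $c_i\ge0$. For a positive integer $P$, let
$$y=\sum_i\lfloor Pc_i\rfloor\phi(u_i')=-Px+O(1).$$
For large $P$, the point $-y/P$ lies in the ball. Adding $P$ copies of its representation to $y$ gives zero. ∎

**Lemma A.3 (Conjugation).** *Let $f(X)=\sum_i\langle Y_i,X^{-1}F_iX\rangle$ be a finite sum in which each $F_i$ has trace zero. If $f$ is bounded below on the invertible real $k\times k$ matrices, then $f=0$.*

*Proof.* Summing over signed permutation matrices $g$ gives $\sum_gg^{-1}F_ig=0$, and hence $\sum_gf(gX)=0$. So $f$ is also bounded above.

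For $i\ne l$, the function $s\mapsto f(X(I+se_ie_l^\top))$ is a bounded polynomial, so it is constant. These elementary matrices generate $SL_k(\mathbb R)$, and $f$ is invariant under scaling of $X$. Thus $f$ is constant on $\{\det X>0\}$ and, being rational, is constant everywhere. The vanishing sum shows that the constant is zero. ∎

## B Proof of Propositions

### B.1 Proof of Proposition 3.3

Let $\Delta=ba^\top$ with $b\ne0$ and $\|a\|=1$, and put $T_j=S_a^\top H_jS_a$. Equation (1) gives
$$\sum_jB^j(a,\Delta)=-\sum_jq(T_j)T_j\,b.$$
Each $q(T_j)T_j$ is positive definite, so $\Delta\notin Z$.

Projecting $ba^\top$ onto $Z^\perp$ therefore defines a bilinear map into $\mathbb R^{\operatorname{vis}}$ that vanishes only when an argument is zero. Fixing either argument proves item 1. If $\operatorname{vis}=k$, varying $a$ gives an $n$-dimensional space of $k\times k$ matrices as in (F2), which proves item 2. If $\operatorname{vis}\le k+n-2$, embed the target in $\mathbb R^{k+n-2}$ and apply (F3) with $i=n-1$. This proves item 3. ∎

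### B.2 Proof of Proposition 3.4

*Step 1 (clients).* Let $\Lambda$ be the symmetric operator of the given combination of minors. It is a sum of terms $\omega\otimes\Omega$ in which both factors are antisymmetric. Hence
$$S_a^\top\Lambda S_{a'}=\sum(a^\top\Omega a')\,\omega$$
is antisymmetric, and it vanishes when $a'=a$.

Let $\Pi$ be the orthogonal projector onto $Z_0^\perp$. Since $\Lambda$ is positive definite on $Z_0$, a Schur complement shows that $G_\lambda=\Pi+\lambda\Lambda\succ0$ for all $\lambda$ in some interval $(0,\lambda_0)$. The matrix $T_a=S_a^\top G_\lambda S_a$ is positive definite and does not depend on $\lambda$.

For invertible $X\in\mathbb R^{k\times k}$ and $\lambda\in(0,\lambda_0)$, consider the client with loss $\frac12\langle X\Delta,G_\lambda(X\Delta)\rangle$.

*Step 2 (messages).* We have $X(\Delta+ba^\top)=X\Delta+(Xb)a^\top$ and $X\Delta=\sum_rS_{e_r}(X\Delta e_r)$. The exact solution is therefore

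$$-X^{-1}T_a^{-1}S_a^\top G_\lambda(X\Delta)=-\sum_{r=1}^nX^{-1}\big(F_{a,r}+\lambda F'_{a,r}\big)X\,\Delta e_r, \tag{2}$$

where
$$F_{a,r}=T_a^{-1}S_a^\top\Pi S_{e_r},\qquad F'_{a,r}=T_a^{-1}S_a^\top\Lambda S_{e_r}.$$
Each $F'_{a,r}$ is a symmetric matrix times an antisymmetric one, so it has trace zero.

Let $\phi(X,\lambda)$ denote (2), viewed as a function of a unit vector $a$ and of $\Delta\in Z_0$. It is a combination of finitely many fixed functions with coefficients rational in $(X,\lambda)$. The formula also makes sense at $\lambda=0$, and $\phi(I,0)=0$ because $\Pi\Delta=0$.

*Step 3 (cancellation).* A linear functional $\ell$ on this finite-dimensional function space is a finite combination of coordinates of point evaluations. Split each $F_{a,r}$ into a multiple of the identity and a trace-zero part. This gives
$$\ell(\phi(X,\lambda))=c_0+f_0(X)+\lambda f_1(X),$$
where $c_0$ is constant and $f_0,f_1$ have the form in Lemma A.3.

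Suppose this expression is nonnegative for all $X$ and all $\lambda\in(0,\lambda_0)$. Lemma A.3 gives $f_0+\lambda f_1=0$ for each such $\lambda$, so $f_0=f_1=0$. Then $c_0=\ell(\phi(I,0))=0$. Lemma A.2 now provides finitely many clients whose messages sum to zero for every $a$ and every $\Delta\in Z_0$. ∎

### B.3 Proof of Proposition 3.5

Define $J_i\in\mathbb R^{N\times n}$ by $J_ia=L(e_ia^\top)$. Polarizing the Hurwitz identity in $b$ gives
$$\langle J_ia,J_la\rangle=\mathbf 1\{i=l\}\,\|a\|^2 .$$
In particular, $\mathcal J=\operatorname{blockdiag}(J_1,\dots,J_k)$ is an isometry. Set
$$H_j=\mathcal J^\top(C_j\otimes I_N)\mathcal J.$$
This matrix has the claimed spectral bounds, and its $(i,l)$ block is $(C_j)_{il}J_i^\top J_l$. Hence $S_a^\top H_jS_a=\operatorname{diag}C_j$ for every unit $a$.

Write $\sum_jq(\operatorname{diag}C_j)C_j=uv^\top$, and let $\Delta_l\in\mathbb R^n$ be row $l$ of $\Delta$. By (1), entry $i$ of $\sum_jB^j$ is
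$$-u_i\,a^\top J_i^\top\sum_lv_lJ_l\Delta_l .$$
It vanishes for all $a$ and $i$ whenever $\sum_lv_lJ_l\Delta_l=0$. This condition consists of $N$ linear equations, so $\operatorname{vis}\le N$. ∎

### B.4 Proof of Proposition 3.6

*Part (a).* Powers and products of vectors are taken entrywise. Let $v_0=(1,2,\dots,k)^\top$, and let $\Pi$ project onto $v_0^\perp$. We apply Lemma A.2 to
$$\phi(C)=q(\operatorname{diag}C)\,C\,\Pi,\qquad 0\prec C\prec\beta I.$$
A vanishing sum of these values is enough, since a matrix that annihilates $v_0^\perp$ has rank at most one.

Every functional of $\phi(C)$ has the form $\langle Y,q(\operatorname{diag}C)C\rangle$ with $Yv_0=0$. Suppose it is nonnegative on the domain. By continuity it is nonnegative at $C=vv^\top$, so

$$g(v):=\big(q(v^2)v\big)^\top Yv\ge0\qquad\text{whenever }\|v\|^2<\beta. \tag{3}$$

*Step 1 (kernels).* The quadratic part of $g$ is $q(0)v^\top Yv$, so $Y+Y^\top\succeq0$. If $Y^\top y=0$, then $y^\top(Y+Y^\top)y=0$. This forces $(Y+Y^\top)y=0$, and hence $Yy=0$. Thus $\ker Y^\top\subseteq V:=\ker Y$.

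*Step 2 (cubes).* Every small $v\in V$ is an interior minimizer in (3). Its gradient condition is $Y^\top(q(v^2)v)=0$. Replace $v$ by $sv$ and take the coefficient of $s^3$ to obtain $q'(0)Y^\top v^3=0$. By Step 1, $v^3\in V$.

*Step 3 (spanning).* By polarization, $V$ is closed under entrywise products of three of its elements. It contains $v_0$, so it contains $v_0,v_0^3,\dots,v_0^{2k-1}$. These vectors form a basis by the Vandermonde determinant. Hence $Y=0$, and Lemma A.2 applies.

*Part (b).* Choose $\xi\in(4,5)$ with $(1+\xi)^3=8(1+\xi^2)$. It exists because $125<136$ and $216>208$.

Let the entries of $v$ be pairwise independent and uniform on $\{1,\xi\}$. Distinct nonzero linear forms on $\mathbb F_2^p$, with $p=\lceil\log_2(k+1)\rceil$, realize this on $2^p\le2k$ equally likely outcomes. For $C=I+vv^\top$, the average of $(\operatorname{diag}C)^{-1}C$ has diagonal entries $1$. Its off-diagonal entries are
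$$\mathbb E\Big[\frac{v_i}{1+v_i^2}\Big]\,\mathbb E[v_l]=\frac{(1+\xi)^3}{8(1+\xi^2)}=1 .$$
The average is the all-ones matrix, which has rank one. ∎

## C Proofs for the Lower-Bound Analysis

### C.1 Proof of Theorem 4.1

Let $Z_0$ consist of the matrices whose $k+n-1$ anti-diagonal sums vanish. By Proposition 3.4, it suffices to find a combination of minors that is positive definite on $Z_0$. We follow Johnston (2013).

Suppose there is none. Separating the restricted minors from the open cone of positive definite forms gives a nonzero positive semidefinite matrix on $Z_0$ that is orthogonal to every minor. It is the covariance of a centered random $W\in Z_0$, not almost surely zero, with
$$\mathbb E[W_{ir}W_{ls}]=\mathbb E[W_{is}W_{lr}]\qquad\text{for all }i,l,r,s.$$

Let $p$ index the first anti-diagonal $\{i+r=p\}$ on which $W$ is not almost surely zero. For distinct positions $(i,r)$ and $(l,s)$ on it, one of $(i,s)$ and $(l,r)$ lies on an earlier anti-diagonal. Hence $\mathbb E[W_{ir}W_{ls}]=0$, and
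$$0=\mathbb E\Big(\sum_{i+r=p}W_{ir}\Big)^2=\sum_{i+r=p}\mathbb EW_{ir}^2>0 .$$
This is a contradiction. ∎

### C.2 Proof of Theorem 4.2

For $E\ge2$, we have $q_h(0)=hE>0$ and $q_h'(0)=-h^2\binom E2\ne0$, so Proposition 3.6(a) applies. For exact solves, use Proposition 3.6(b) and rescale the Hessians, which does not change the messages. In either case, Proposition 3.5 turns any Hurwitz map into $\mathbb R^N$ into a $\beta$-smooth federation with $\operatorname{vis}\le N$.

Part (a) now follows from Lemma A.1(a) and Proposition 3.3. For part (b), each of the three terms in the bound of Lemma A.1(b) is at most $d/m$. ∎

### C.3 Proof of Theorem 4.3

For the lower bound, define
$$K=\frac1M\sum_j\sum_{r=1}^nS_{e_r}\big(S_{e_r}^\top H_jS_{e_r}\big)^{-1}S_{e_r}^\top H_j .$$
This operator annihilates $Z$. Each summand is a projection of rank $k$, so $\operatorname{tr}K=d$. For each $j$, the operator multiplying $H_j$ lies between $0$ and $I/\mu$, so $\|K\|\le\kappa$. Therefore
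$$d=\operatorname{tr}K\le\|K\|\operatorname{rank}K\le\kappa\operatorname{vis}.$$

For the upper bounds, lifting $C_j=I+v_jv_j^\top$ gives $H_j=I+D_jL^\top LD_j$, where $D_j$ multiplies row $i$ by entry $i$ of $v_j$. Hence
$$I\preceq H_j\preceq(1+25\|L\|^2)I.$$
Lemma A.1 gives $\|L\|^2=n$ in case (a) and $\|L\|^2\le m$ in case (b). ∎

### C.4 Proof of Theorem 4.4

Put $\bar q=(q(\mu)+q(\beta))/2$.

*Part (a).* Fix a client with Hessian $H$, and let $y=H\Delta$. From $(H-\mu I)(\beta I-H)\succeq0$ we obtain
$$\langle\Delta,y\rangle\ge\frac{\|y\|^2+\mu\beta\|\Delta\|^2}{\mu+\beta}\ge c\,\|\Delta\|\|y\| .$$
Let $P=S_aS_a^\top$ and $Q=S_a\,q(S_a^\top HS_a)\,S_a^\top$. Then $\mathbb EP=I/n$ and $\|q(S_a^\top HS_a)-\bar qI\|\le\bar q\delta$. By Cauchy–Schwarz,
$$n\,\mathbb E\langle\Delta,Qy\rangle\ge\bar q\big(\langle\Delta,y\rangle-\delta\|\Delta\|\|y\|\big)\ge\theta\|\Delta\|^2,\qquad\theta:=\bar q(c-\delta)\mu>0 .$$
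Also $n\,\mathbb E\|Qy\|^2\le q(\mu)^2\beta^2\|\Delta\|^2$. With $\alpha=\theta/(q(\mu)\beta)^2$, these bounds give
$$\mathbb E\|\Delta-\alpha Qy\|^2\le\Big(1-\frac{\alpha\theta}n\Big)\|\Delta\|^2 .$$
By convexity, the average over clients satisfies the same contraction. This proves linear convergence and excludes nonzero blind directions.

*Part (b), Step 1 (a two-dimensional pair).* Let $c'=\sqrt{1-c^2}$, and set
$$X=\sqrt{\mu\beta}\begin{pmatrix}c&c'\\c'&(1+c'^2)/c\end{pmatrix},\qquad R=\begin{pmatrix}c&c'\\c'&-c\end{pmatrix},\qquad Y=\frac{\beta+\mu}2I+\frac{\beta-\mu}2R .$$
The matrix $X$ has trace $\mu+\beta$ and determinant $\mu\beta$, and $R$ is a reflection. So both $X$ and $Y$ have eigenvalues $\mu,\beta$, and $q(Y)=\bar q(I-\delta R)$. It follows that
$$(q(Y)X)_{11}=\bar q\sqrt{\mu\beta}\,(c-\delta)<0 .$$

Put $T(X)=Y+(X-Y)/m$, and fix $m$ so large that $(q(T(X))X)_{11}<0$. This entry is positive when $X$ is replaced by $\mu I$. By continuity, some $X'$ on the segment from $X$ to $\mu I$ satisfies

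$$\big(q(T(X'))X'\big)_{11}=0. \tag{4}$$

*Step 2 (lifting).* Let $k'=\lfloor k/2\rfloor$, and let $\Gamma=L^\top L$ for the map of Lemma A.1(b) with shape $k'\times n$. Identify the first $2k'$ rows of the model with $\mathbb R^2\otimes\mathbb R^{k'\times n}$. With $D=\operatorname{diag}(1,-1)$, define
$$H_1=Y\otimes I+(X'-Y)\otimes\Gamma/m,\qquad H_2=(D\otimes I)H_1(D\otimes I).$$
If $k$ is odd, both clients use $\mu I$ on the remaining row.

Since $0\preceq\Gamma\preceq mI$, the matrix $H_1$ acts on each eigenspace of $\Gamma$ as a convex combination of $X'$ and $Y$. Both Hessians therefore have spectrum in $[\mu,\beta]$. By the Hurwitz identity, their subspace Hessians on the first $2k'$ rows are $T(X')\otimes I$ and $DT(X')D\otimes I$ for every unit $a$.

*Step 3 (cancellation).* Let $\Gamma z=mz$ and $\Delta=e_1\otimes z$. The two messages are
$$-q(T(X'))X'e_1\otimes za\qquad\text{and}\qquad-Dq(T(X'))X'e_1\otimes za.$$
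They sum to zero by (4). Lemma A.1(b) then gives
$$\dim Z\ge2^m\lfloor k'/2^m\rfloor\lfloor n/m\rfloor\ge\frac{k'n}{4m}\ge\frac d{12m}.\qquad∎$$

### C.5 Proof of Corollary 4.5

The length of a Gaussian vector $A$ is independent of its direction $a$. Conditioned on $a$, the expected update is thus given by (1), followed by reconstruction, with the polynomial
$$q(t)=\mathbb E\,q_{\eta\|A\|^2}(t).$$
It satisfies $q(0)=E\eta\,\mathbb E\|A\|^2>0$ and $q'(0)=-\binom E2\eta^2\,\mathbb E\|A\|^4\ne0$. Propositions 3.5 and 3.6(a), whose proofs do not require $q$ to be positive elsewhere, apply with the map of Lemma A.1(a). They give a $\beta$-smooth federation whose expected update vanishes on a subspace of dimension at least $d-k$. Uniform client sampling does not change this expectation.

Each round is linear in the error, and rounds are independent. Hence $\mathbb E[\Delta^t\mid\Delta^0]=\mathcal M^t\Delta^0$ for a matrix $\mathcal M$ that fixes this subspace pointwise. By Jensen's inequality,
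$$\mathbb E\|\Delta^t\|^2\ge\mathbb E\|\mathcal M^t\Delta^0\|^2=\|\mathcal M^t\|_F^2\ge d-k .$$
Since $\mathbb E\|\Delta^0\|^2=d$, the claim follows. ∎
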